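\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\Fh}{\widehat{F}_Y}

\begin{document}

\begin{center}
{\large\textsc{A short proof of the bias bounds for distribution functions,\\
interval probabilities and jumps under measurement error}}\\[.2in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
A random variable $Y$ with arbitrary distribution function $F_Y$ is observed with an
independent additive error of known law. \citet{MMB} bound the bias of a direct estimator
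of $F_Y(x)$ by reducing the problem to an earlier quantitative inversion theorem for
intervals. We prove their theorem in a few lines, with no reduction and no inversion
theorem. The bias is at most $E\phi(D/h)$, where $\phi$ is the tail function in their
hypothesis, $h$ is the bandwidth, and $D$ is the distance from $Y$ to an explicit set.
Their bound follows under the same assumptions, with a smaller constant and without its
side condition. The argument also gives their theorems on interval probabilities and jumps.
For kernel tails of order $k$ and local regularity of order $s\ne k$, it improves the bias
exponent from $ks/(k+s)$ to $\min\{k,s\}$.

\medskip
\noindent\textbf{Keywords and phrases.} Deconvolution; distribution function; point mass;
non-asymptotic bias bound; Fourier inversion.

\medskip
\noindent\textbf{MSC 2020}: Primary 62G05, 60E10; secondary 62G20.

\section{Introduction}

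Let $X=Y+Z$, where $Y$ and $Z$ are independent and only the law of $Z$ is known. From
independent copies of $X$ one wants to recover the value $F_Y(x)$ of the distribution
function of $Y$, the probability $F_Y(x,y):=F_Y(y)-F_Y(x)$ of an interval, and the mass
$p_x:=P(Y=x)$ of a point.

Most results on this problem restrict the law of $Y$. The rates for $F_Y(x)$ in
\citet{Fan}, \citet{HL}, \citet{DGJ} and \citet{DR} concern laws with a density. The
estimators of an atom in \citet{vEGS} and \citet{GvES} are studied for a point mass mixed
with an absolutely continuous law. \citet{Kaiser} approximates general distribution
functions by a different method, based on Neumann series.

\citet{MMB}, henceforth MMB, estimate all three quantities with no restriction on $F_Y$.
Their main result, Theorem~1, is a non-asymptotic bias bound for an estimator of $F_Y(x)$,
which makes the estimator asymptotically unbiased at every continuity point. Their
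Theorems~5 and~9 are the counterparts for intervals and jumps. The proof of Theorem~1 has
three stages. Their Lemma~1 identifies the mean of the estimator with a regularized
inversion integral. Lemma~2 of \citet{MMH}, which is quoted, compares that integral with the
probability of a long interval. Their Lemma~A.1 then passes from the interval to a
half-line by estimating the oscillation of $F_Y$ at the auxiliary endpoint. The bound for
jumps rests on a second quoted result, Lemma~3 of \citet{MMH}. Further inversion theorems of
this type, with rates, appear in \citet{MM}.

We keep the formula for the mean, which takes one line, and dispense with the other two
stages. The tail function in the hypothesis of MMB already bounds the error at each single
value of $Y$, provided it is evaluated at a level that depends on $Y$. Taking expectations
proves the theorem. Since no cutoff has to be fixed beforehand, the same inequality also
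gives faster rates than those in MMB.

The ingredients are classical. That a deconvolution kernel estimator has the mean of its
error-free counterpart goes back to \citet{SC}. Comparing a smoothed indicator with the
indicator under the expectation is the textbook proof of L\'evy's inversion formula
\citep[Section~3.3]{Durrett}, and \citet{Bobkov} gives quantitative forms of that formula.
For integrable kernels of sufficiently high order and locally H\"older densities, a bias
bound with the full local exponent is in \citet[Lemma~5.2]{DRT}. The estimators and
assumptions below are those of MMB. Our contribution is the short derivation of their
bounds and the sharpening that comes with it. None of the cited results is used in the
proofs.

Section~\ref{sec:motiv} explains the pointwise inequality. Section~\ref{sec:main} states
the main theorem, its two counterparts, and the consequences for mean squared error (MSE).
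Section~\ref{sec:conc} concludes. Proofs are collected in Appendix~\ref{app}, beginning
with that of the main theorem.

\medskip
\noindent\textbf{Notation.}
We write $\chi_S$ for the indicator of $S$ and $L(\R)$ for the integrable functions, with
Fourier transform $(\FT H)(v):=\int_\R e^{ivt}H(t)\,dt$. The characteristic function of $Z$
is $\Phi_Z$. For a distribution function $F$, the sets of continuity points and jump points
are $C(F)$ and $J(F)$, and $\omega_F(x,\varepsilon):=F(x+\varepsilon)-F(x-\varepsilon)$. For
a function $G$ of intervals $[a,b]$, $a<b$, let $\|G\|_\infty:=\sup_{a<b}|G([a,b])|$ and,
for $N>0$,
\begin{equation}\label{phi}
\phi_G(N):=\max\Big\{\sup_{b<-N}|G([a,b])|,\ \sup_{a>N}|G([a,b])|,\
\sup_{a<-N,\ b>N}|G([a,b])-1|\Big\}.
\end{equation}
We set $\phi_G(0):=1+\|G\|_\infty$, so that $\phi_G$ is nonincreasing on $[0,\infty)$.

\section{Motivation for the new proof}\label{sec:motiv}

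A regularization kernel $H\in L(\R)$ enters the analysis through the interval function
\begin{equation}\label{G}
G([a,b]):=\frac1{2\pi}\int_a^b(\FT H)(v)\,dv
=\frac1{2\pi}\int_\R\frac{e^{ibw}-e^{iaw}}{iw}\,H(w)\,dw ,
\end{equation}
which MMB denote by $G_H$. The second equality is Fubini's theorem.

The three suprema in \eqref{phi} measure one thing: how far $G([a,b])$ is from the
indicator that $[a,b]$ contains the origin, when both endpoints are farther than $N$ from
the origin. As $G$ is continuous in $(a,b)$, the suprema do not change if endpoints at
distance exactly $N$ are admitted. For a given interval we may therefore take
$N=\min\{|a|,|b|\}$, and the definition reads
\begin{equation}\label{key}
\big|G([a,b])-\chi_{\{a\le 0<b\}}\big|\le\phi_G\big(\min\{|a|,|b|\}\big)
\qquad\text{for all }a<b.
\end{equation}
When an endpoint is zero this holds by the choice of $\phi_G(0)$.

The mean of the estimator of $F_Y(x)$ turns out to be the expected value of $G$ at a random
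interval. We apply \eqref{key} to that interval.

\section{Direct bounds for the deconvolution estimators}\label{sec:main}

In what follows $X_1,\dots,X_n$ are independent copies of $X=Y+Z$, the law of $Y$ is
arbitrary, and $G$ is given by \eqref{G}.

\subsection{The estimator of $F_Y(x)$}\label{sec:point}

With tuning parameters $h,\lambda>0$, the estimator of MMB is
\[
\Fh(x):=\frac1n\sum_{j=1}^n\frac1{2\pi}\int_\R e^{it(X_j-x)}\alpha_{h,\lambda}(t)\,dt,
\qquad
\alpha_{h,\lambda}(t):=\frac{e^{it/\lambda}-1}{it}\,\frac{H(ht)}{\Phi_Z(t)} .
\]
We work under their two assumptions. The first makes $\Fh(x)$ a bounded real random
variable.

\begin{condition}\label{A1}
1.~$\Phi_Z$ has no real zeros. 2.~$\alpha_{h,\lambda}$ is integrable for all $h,\lambda>0$.
3.~$H$ is real and even.
\end{condition}

\begin{condition}\label{A2}
$H\in L(\R)$, $\|G\|_\infty<\infty$, and $\phi_G(N)\to0$ as $N\to\infty$.
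\end{condition}

Thus $\FT H$ may change sign and need not be integrable, and $H$ need not have compact
support.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. For $x\in\R$ and $h,\lambda,\varepsilon>0$, let
$D$ be the distance from $Y$ to the set $(-\infty,x-1/\lambda]\cup\{x\}$. Then
\begin{align}
\big|E\Fh(x)-F_Y(x)\big|&\le E\phi_G(D/h)\label{b1}\\
&\le\phi_G(\varepsilon/h)+(1+\|G\|_\infty)
\big[\omega_{F_Y}(x,\varepsilon)+F_Y(x-1/\lambda+\varepsilon)\big].\label{b2}
\end{align}
In particular, $E\Fh(x)\to F_Y(x)$ as $h,\lambda\to0$ whenever $x\in C(F_Y)$.
\end{theorem}

For $\delta\in(0,1)$ and $h\in(0,1]$, the choice $\varepsilon=h^\delta\le1$ gives
\[
\big|E\Fh(x)-F_Y(x)\big|\le\phi_G(h^{\delta-1})+(1+\|G\|_\infty)\,\omega_{F_Y}(x,h^\delta)
+(1+\|G\|_\infty)\,F_Y(x-1/\lambda+1).
\]
Theorem~1 of MMB asserts the convergence together with this inequality, with
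$2+\|G\|_\infty$ as the last coefficient and under the further condition
$\lambda h^\delta\le1/2$. It is therefore contained in Theorem~\ref{T1}.

\subsection{The estimator of $F_Y(x,y)$}\label{sec:int}

For $x<y$, the interval estimator of MMB is
\[
\Fh(x,y):=\frac1n\sum_{j=1}^n\frac1{2\pi}\int_\R
e^{itX_j}\,\frac{e^{-itx}-e^{-ity}}{it}\,\frac{H(ht)}{\Phi_Z(t)}\,dt .
\]
This is the statistic $\Fh(y)$ with $\lambda=1/(y-x)$. Only the target is different.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. For $x<y$ and $h,\varepsilon>0$, let $D$ be the
distance from $Y$ to $\{x,y\}$. Then
\[
\big|E\Fh(x,y)-F_Y(x,y)\big|\le E\phi_G(D/h)
\le\phi_G(\varepsilon/h)+(1+\|G\|_\infty)
\big[\omega_{F_Y}(x,\varepsilon)+\omega_{F_Y}(y,\varepsilon)\big].
\]
In particular, $E\Fh(x,y)\to F_Y(x,y)$ as $h\to0$ whenever $x,y\in C(F_Y)$.
\end{theorem}

With $\varepsilon=h^\delta$ this is Theorem~5 of MMB, without the restriction
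$h^\delta\le(y-x)/2$.

\subsection{The estimator of a jump $p_x$}\label{sec:jump}

For the mass at $x$, MMB use
\[
\hat p_x:=\frac1n\sum_{j=1}^n\int_\R e^{it(X_j-x)}\gamma_h(t)\,dt,
\qquad \gamma_h(t):=\frac{hH(ht)}{\Phi_Z(t)},
\]
under the following hypotheses in place of Assumptions \ref{A1} and \ref{A2}.

\begin{condition}\label{A3}
$\Phi_Z$ has no real zeros, $H\in L(\R)$ is real and even, and $\gamma_h$ is integrable for
all $h>0$.
\end{condition}

Put $W:=\FT H$, $\|W\|_\infty:=\sup_v|W(v)|$, $\phi_W(N):=\sup_{|v|\ge N}|W(v)|$ and
$\delta_{F_Y}(x,\varepsilon):=P(0<|Y-x|<\varepsilon)$.

\begin{theorem}\label{T3}
Let Assumption \ref{A3} hold. For $x\in\R$ and $h,\varepsilon>0$, let $D:=|Y-x|$. Then
\[
\big|E\hat p_x-W(0)p_x\big|\le E\big[\phi_W(D/h)\chi_{\{D>0\}}\big]
\le\phi_W(\varepsilon/h)+\|W\|_\infty\,\delta_{F_Y}(x,\varepsilon).
\]
Moreover, the following are equivalent: (i) $\int_\R H(t)\,dt=1$; (ii) $E\hat p_x\to p_x$
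as $h\to0$ for all $F_Y$ and all $x\in J(F_Y)$; (iii) $W$ is continuous, vanishes at
infinity, and has $W(0)=1$.
\end{theorem}

Theorem~9 of MMB follows on taking $W(0)=1$ and $\varepsilon=h^{1-\varepsilon_1}$ with
$\varepsilon_1\in(0,1)$. Their bound has $1+\|W\|_\infty$ in place of $\|W\|_\infty$. It
also has a further nonnegative term, involving the oscillation of $W$ at zero and a second
exponent $\varepsilon_2$, which can thus be deleted.

\subsection{Variance, consistency and rates}\label{sec:mse}

We now combine the bias bounds with variance bounds, to show what the sharper form
\eqref{b1} yields. Each estimator is taken under the assumptions of its own subsection,
with $\int_\R H(t)\,dt=1$ for $\hat p_x$. Theorem~\ref{T4} and Corollary~\ref{C1} are due
to MMB, apart from the explicit constants. Let
$v_{h,\lambda}:=\int_\R|\alpha_{h,\lambda}(t)|\,dt$ and $u_h:=\int_\R|\gamma_h(t)|\,dt$.

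\begin{theorem}\label{T4}
The variance of $\Fh(x)$ is at most $v_{h,\lambda}^2/(4\pi^2n)$, and so is that of
$\Fh(x,y)$ with $\lambda=1/(y-x)$. The variance of $\hat p_x$ is at most $u_h^2/n$.

Suppose also that $|H|\le C_H\chi_{[-\gamma,\gamma]}$ for some $C_H,\gamma>0$. Choose
$0<\beta\le\min\{1,\gamma/2\}$ with $|\Phi_Z|\ge1/2$ on $[0,\beta]$, and put
$I(h):=\int_\beta^{\gamma/h}(t|\Phi_Z(t)|)^{-1}dt$. Then, for $h\in(0,1]$ and $\lambda>0$,
\[
v_{h,\lambda}\le 4C_H\big[3\log(1+1/\lambda)+I(h)\big],\qquad
u_h\le6C_Hh\int_\beta^{\gamma/h}\frac{dt}{|\Phi_Z(t)|}\le6\gamma C_HI(h).
\]
\end{theorem}

Adding the squared bias bounds gives the MSE bounds in Theorems 4, 8 and 12 of MMB; for the
first, note that $\log(1+1/\lambda)\le2\log(1/\lambda)$ when $\lambda\le1/2$. In the two
corollaries, $|H|\le C_H\chi_{[-\gamma,\gamma]}$ and the error belongs to one of the usual
classes: as $|t|\to\infty$, for some $\tau,\rho>0$,
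\begin{subequations}
\begin{align}
|\Phi_Z(t)|&\asymp\exp(-\tau|t|^\rho) &&\text{(super-smooth)},\label{super}\\
|\Phi_Z(t)|&\asymp|t|^{-\rho} &&\text{(ordinary-smooth)}.\label{ord}
\end{align}
\end{subequations}

\begin{corollary}\label{C1}
Let $h_n,\lambda_n\to0$ with $\log(1/\lambda_n)=o(\sqrt n)$. Suppose that \eqref{super}
holds and $h_n^\rho\log n\ge2\tau\gamma^\rho$ for large $n$, or that \eqref{ord} holds and
$nh_n^{2\rho}\to\infty$. Then the MSE tends to zero for $\Fh(x)$ and $\Fh(x,y)$ at
continuity points of $F_Y$, and for $\hat p_x$ at every $x$.
\end{corollary}

\begin{corollary}\label{C2}
Let $k,s,q>0$ and $0<r\le\min\{k,s\}$, with $r<k$ if $k=s$. Assume the following as
$N\to\infty$ and $u\downarrow0$.
\begin{itemize}
\item For $\Fh(x)$: $\phi_G(N)=O(N^{-k})$, $\omega_{F_Y}(x,u)=O(u^s)$,
$F_Y(-N)=O(N^{-q})$, and $\lambda=h^{r/q}$.
\item For $\Fh(x,y)$: $\phi_G(N)=O(N^{-k})$ and
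$\omega_{F_Y}(x,u)+\omega_{F_Y}(y,u)=O(u^s)$.
\item For $\hat p_x$: $\phi_W(N)=O(N^{-k})$ and $\delta_{F_Y}(x,u)=O(u^s)$.
\end{itemize}
Then the estimator in question has bias $O(h^r)$ as $h\to0$, and its MSE is
\begin{enumerate}
\item[(a)] $O\big((\log n)^{-2r/\rho}\big)$ under \eqref{super}, if
$h_n=c(\log n)^{-1/\rho}$ with $c>\gamma(2\tau)^{1/\rho}$;
\item[(b)] $O\big(n^{-r/(\rho+r)}\big)$ under \eqref{ord}, if
$h_n\asymp n^{-1/(2\rho+2r)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Corollaries 1 and 2 of MMB give these rates with $r=ks/(k+s)$, which is always less than
$\min\{k,s\}$. That exponent comes from balancing $(h/\varepsilon)^k$ against
$\varepsilon^s$ at a single cutoff $\varepsilon$, a step that \eqref{b1} avoids. For the
values $k=4$, $s=1$, $\rho=2$ used to tune $\Fh(x)$ in their simulations, the
ordinary-smooth rate improves from $n^{-2/7}$ to $n^{-1/3}$.
\end{remark}

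\section{Conclusion}\label{sec:conc}

Each of the three bias theorems of MMB is the expectation of a pointwise inequality that
restates the definition of a tail function. The three cases differ in the set from which
the distance of $Y$ is measured: a point and a half-line, two points, or one point. We have
not revisited the variance orders for non-compact kernels or the simulations in MMB. We
also make no claim that the rates in Corollary~\ref{C2} are minimax. The variance is
bounded here only through the supremum of the summands, and refining that bound would be a
natural next step.

\begin{appendices}
\section{Mathematical proofs}\label{app}

\subsection{Proof for Section \ref{sec:point}}

\noindent\textbf{Theorem \ref{T1}:} \textit{Proof.}
Put $A:=(Y-x)/h$ and $B:=(Y-x+1/\lambda)/h$. By independence,
$Ee^{it(X-x)}=\Phi_Z(t)\,Ee^{it(Y-x)}$. Since $\alpha_{h,\lambda}$ and
$\alpha_{h,\lambda}\Phi_Z$ are integrable, Fubini's theorem and \eqref{G} with $w=ht$ give
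\begin{equation}\label{mean}
E\Fh(x)=E\,\frac1{2\pi}\int_\R e^{it(Y-x)}\,\frac{e^{it/\lambda}-1}{it}\,H(ht)\,dt
=E\,G([A,B]).
\end{equation}
Next,
\[
\big|G([A,B])-\chi_{\{Y\le x\}}\big|\le\phi_G(D/h).
\]
Indeed, if $D>0$, then $B>0$ and $\min\{|A|,|B|\}=D/h$, so this is \eqref{key}. If $D=0$,
the right side is $1+\|G\|_\infty$. Taking expectations proves \eqref{b1}.

Since $\phi_G$ is nonincreasing,
\begin{equation}\label{mono}
E\phi_G(D/h)\le\phi_G(\varepsilon/h)+\phi_G(0)\,P(D<\varepsilon).
\end{equation}
The event $D<\varepsilon$ means that $|Y-x|<\varepsilon$ or $Y<x-1/\lambda+\varepsilon$,
which gives \eqref{b2}. If $x\in C(F_Y)$ and $\varepsilon=\sqrt h$, every term of
\eqref{b2} tends to zero as $h,\lambda\to0$. \hfill$\square$

\subsection{Proof for Section \ref{sec:int}}

\noindent\textbf{Theorem \ref{T2}:} \textit{Proof.}
Put $A:=(Y-y)/h$ and $B:=(Y-x)/h$. Equation \eqref{mean} at the point $y$, with
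$\lambda=1/(y-x)$, gives $E\Fh(x,y)=E\,G([A,B])$. Also $F_Y(x,y)=P(A\le0<B)$ and
$\min\{|A|,|B|\}=D/h$. So the first inequality is the expectation of \eqref{key}, and the
second follows from \eqref{mono}. For the limit take $\varepsilon=\sqrt h$.
\hfill$\square$

\subsection{Proof for Section \ref{sec:jump}}

\noindent\textbf{Theorem \ref{T3}:} \textit{Proof.}
As in \eqref{mean}, the factor $\Phi_Z$ cancels and
$E\hat p_x=E\int_\R e^{it(Y-x)}hH(ht)\,dt=E\,W((Y-x)/h)$. The event $Y=x$ contributes
exactly $W(0)p_x$. Off this event $|W((Y-x)/h)|\le\phi_W(D/h)$, which is at most
$\phi_W(\varepsilon/h)$ if $D\ge\varepsilon$ and at most $\|W\|_\infty$ always. This proves
both inequalities.

The function $W$ is continuous, vanishes at infinity by the Riemann--Lebesgue lemma, and
has $W(0)=\int_\R H(t)\,dt$. Taking $\varepsilon=\sqrt h$ shows that
$E\hat p_x\to W(0)p_x$. Hence each of (i), (ii) and (iii) says that $W(0)=1$.
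\hfill$\square$

\subsection{Proofs for Section \ref{sec:mse}}

\noindent\textbf{Theorem \ref{T4}:} \textit{Proof.}
Each estimator is an average of $n$ independent terms, bounded in absolute value by
$v_{h,\lambda}/(2\pi)$ or by $u_h$. This gives the variance bounds. For $t>0$,
\[
|e^{it/\lambda}-1|/t\le\min\{1/\lambda,\,2/t\}\le3/(\lambda+t).
\]
Since $|\alpha_{h,\lambda}|$ is even,
$v_{h,\lambda}\le2C_H\big[\int_0^\beta6(\lambda+t)^{-1}dt+2I(h)\big]$, and $\beta\le1$
gives the stated bound. Let $M:=\int_\beta^{\gamma/h}|\Phi_Z(t)|^{-1}dt$. Then
$M\ge\gamma-\beta\ge\beta$, so $u_h\le2C_Hh(2\beta+M)\le6C_HhM$. Finally
$hM\le\gamma I(h)$, because $h\le\gamma/t$ on the range of integration. \hfill$\square$

\medskip
\noindent\textbf{Corollary \ref{C1}:} \textit{Proof.}
The biases tend to zero by Theorems \ref{T1}--\ref{T3}. As $\Phi_Z$ is continuous and has
no zeros, $1/|\Phi_Z(t)|$ is bounded on $[\beta,\infty)$ by a multiple of $e^{\tau t^\rho}$
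under \eqref{super}, and by a multiple of $t^\rho$ under \eqref{ord}. Integrating, and
using L'H\^opital's rule in the first case, we obtain respectively
\begin{equation}\label{I}
I(h)=O\big(h^\rho e^{\tau(\gamma/h)^\rho}\big)\qquad\text{and}\qquad I(h)=O(h^{-\rho}).
\end{equation}
In the first case $e^{\tau(\gamma/h_n)^\rho}\le\sqrt n$ for large $n$. So
$I(h_n)=o(\sqrt n)$ in both cases, and the variances tend to zero by Theorem~\ref{T4}.
\hfill$\square$

\medskip
\noindent\textbf{Corollary \ref{C2}:} \textit{Proof.}
Let $\phi$ be $\phi_G$ or $\phi_W$, as appropriate. For some constant $C$ and all $N,u>0$
we have $\phi(N)\le C\min\{1,N^{-k}\}$ and $P(0<|Y-x|<u)\le C\min\{1,u^s\}$. For $d>0$,
\[
\min\{1,(h/d)^k\}=kh^k\int_h^\infty u^{-k-1}\chi_{\{d<u\}}\,du .
\]
Setting $d=|Y-x|$ and taking expectations, we get
\[
E\big[\phi(|Y-x|/h)\chi_{\{Y\ne x\}}\big]
\le C^2kh^k\int_h^\infty u^{-k-1}\min\{1,u^s\}\,du .
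\]
The right side is $O(h^{\min\{k,s\}})$ if $k\ne s$ and $O(h^k\log(1/h))$ if $k=s$, hence
$O(h^r)$. By Theorem~\ref{T3} this bounds the bias of $\hat p_x$.

For the other two estimators, the condition on $\omega_{F_Y}$ excludes atoms at the
evaluation points. In Theorem~\ref{T2},
$\phi_G(D/h)\le\phi_G(|Y-x|/h)+\phi_G(|Y-y|/h)$, so the bias is $O(h^r)$. In
Theorem~\ref{T1}, $D=|Y-x|$ whenever $Y>x-1/(2\lambda)$. The bias is therefore at most
\[
E\phi_G(|Y-x|/h)+\phi_G(0)\,F_Y\big(x-1/(2\lambda)\big)=O(h^r+\lambda^q)=O(h^r).
\]

By Theorem~\ref{T4} and \eqref{I}, the variance in (a) is
$O(n^{2\tau(\gamma/c)^\rho-1})$. This is a negative power of $n$, so the squared bias
bound $O(h_n^{2r})$ dominates. In (b) the variance is $O(n^{-1}h_n^{-2\rho})$, and both
this bound and $h_n^{2r}$ have order $n^{-r/(\rho+r)}$. \hfill$\square$
\end{appendices}

\end{document}
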